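# The Maximum Undercoverage of Prediction Regions Calibrated on the Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple prediction region is the hyperellipsoid, centered and shaped by least squares, that contains $c\approx n(1-\delta)$ of the $n$ training cases. How far below $c/n$ can its coverage of a future case be?

We consider independent cases and regions given by a score that lies in a function space of bounded dimension and is a polynomial of bounded degree in $d$ sample sums. For fixed $d$ and $\delta$, the undercoverage is at most $\kappa\sqrt{\delta d/n}+o(n^{-1/2})$ uniformly over all distributions, where $\kappa=0.636\ldots$. No moment or smoothness conditions are needed.

For fixed design regression with $m$ responses and $p$ predictors, with coverage averaged over the design points, $d=mp+m(m+1)/2$. If $\delta\le0.27$, the constant $\kappa$ is attained as $n\to\infty$ and then $d\to\infty$. In this limit, the Mahalanobis region for iid data has maximum undercoverage about $0.45\,m\sqrt{\delta/n}$. For balls centered at the sample mean and small $\delta$, the exact constant is found in every dimension.

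KEY WORDS: least favorable distribution, Littlewood–Offord inequality, Mahalanobis distance, multivariate regression, prediction region.

## 1. Introduction

This paper finds how much coverage can be lost when one data set supplies the center, the shape, and the cutoff of a prediction region. Let $z_1,\dots,z_n$ be independent random vectors with distributions $P_1,\dots,P_n$. The future case $z_f$ is independent of them and has distribution $\bar P=n^{-1}\sum_iP_i$. Let

$$W=\sum_{i=1}^n h(z_i)\in\mathbb R^d\quad\text{and}\quad s(w,z)=\sum_{j=1}^L g_j(w)f_j(z),\tag{1}$$

where $h$ and the $f_j$ are Borel functions and the $g_j$ are polynomials of degree at most $r$. These functions may depend on $n$. If $s_{(c)}$ is the $c$th smallest of the training scores $s(W,z_i)$, then the prediction region and its *undercoverage* are

$$\mathcal A_n=\{z:s(W,z)\le s_{(c)}\}\quad\text{and}\quad\Delta_n=\frac cn-P(z_f\in\mathcal A_n).\tag{2}$$

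Throughout, $0<\delta<1$ is fixed and $c/n\to1-\delta$.

**Example 1.** For $y_i\in\mathbb R^m$, the score $|y-\bar y|^2$ gives the smallest ball about the sample mean that contains $c$ cases. Here $d=m$.

**Example 2.** Let $z_i=(x_i,y_i)$, where the $x_i^T$ are the rows of a fixed $n\times p$ matrix of rank $p$, the $y_i\in\mathbb R^m$ have densities, and $n\ge m+p$. The linear model need not be correct. Let $\hat B$ be the least squares estimator, and let $\hat\Sigma=n^{-1}\sum_i\hat e_i\hat e_i^T$ be computed from the residual vectors. Olive (2015, Section 3) proposed the region

$$D^2(x,y)=(y-\hat B^Tx)^T\hat\Sigma^{-1}(y-\hat B^Tx)\le D^2_{(c)}.\tag{3}$$

The equivalent score $\det(\hat\Sigma)D^2$ is quadratic in $(x,y)$, and is a polynomial in $\sum x_iy_i^T$ and $\sum y_iy_i^T$. Hence (3) has the form (2) with

$$d=mp+m(m+1)/2.\tag{4}$$

The coverage in (2) is that of a new response at $x_i$, averaged over $i$.

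**Example 3.** Taking $p=1$, $x_i=1$, and iid $y_i$ in Example 2 gives the region of Olive (2013), which is based on the classical sample Mahalanobis distances. Here $d=m(m+3)/2$.

Olive (2013, 2015) studied the limiting coverage of these hyperellipsoids for a fixed distribution, and reduced their undercoverage by raising $c/n$ by an empirically chosen amount of order $m/n$. For the shortest interval containing $c$ iid observations, the worst case is known: Frey (2013) found a maximum undercoverage of about $1.12\sqrt{\delta/n}$. We ask what replaces Frey's formula for the hyperellipsoids.

To state the answer, let $\varphi$ and $\Phi$ be the standard normal pdf and cdf, and put

$$\kappa=\max_t\frac{\varphi(t)}{\sqrt{1-\Phi(t)}}=0.636\ldots.\tag{5}$$

The maximum is at $t_0\approx0.612$, where $\alpha=1-\Phi(t_0)\approx0.2703$. The same maximization gives the 27% rule for choosing extreme groups. See Kelley (1939) and Cox (1957). For $Z\sim N_d(0,I)$ and $U=Z/|Z|$, put

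$$\lambda_d=\max_{0\le t<1}\frac{E[U_1\mathbf 1(U_1>t)]}{\sqrt{P(U_1>t)}}\quad\text{and}\quad\kappa_d=\lambda_dE|Z|,$$

and let $\alpha_d$ be $P(U_1>t)$ at a maximizing $t$. For example, $(\kappa_1,\alpha_1)=(\pi^{-1/2},1/2)$ and $(\kappa_3,\alpha_3)\approx(0.614,1/3)$. By the Neyman–Pearson lemma,

$$E[a^TU\,\beta(U)]\le\lambda_d\,|a|\sqrt{E\beta(U)}\quad\text{whenever }0\le\beta\le1.\tag{6}$$

Since $|Z|$ and $U$ are independent, the same lemma applied to $Z_1$ gives $\kappa_d\le\kappa$. Taking $t=t_0/\sqrt d$ shows that $\kappa_d\to\kappa$.

Theorem 3 shows that $\Delta_n\le\kappa_d\sqrt{\delta d/n}+o(n^{-1/2})$ for fixed $d$, $r$, and $L$, uniformly over all distributions. Theorem 5 shows that balls attain this bound in every dimension if $\delta\le\alpha_d$. Theorem 6 shows that if $\delta\le\alpha$, then (3) attains it up to a factor tending to 1 as $d\to\infty$. The nearly least favorable errors put mass $\delta/\alpha$ near a sphere and the rest near its center, so the region excludes 27% of the sphere.

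The order $\sqrt{d/n}$ for (3) is available from Vapnik–Chervonenkis (VC) theory, which does not identify the constant. The gap between training and test behavior is also studied as optimism (Efron 2004) and in membership inference. Sankararaman, Obozinski, Jordan, and Halperin (2009) and Azize and Basu (2025) found the limiting power for detecting a training case from a sample mean, assuming independent coordinates with more than four moments. Aubinais, Gassiat, and Piantanida (2023) gave bounds of order $n^{-1/2}$ for functions of sample means, with a constant that depends on the distribution.

The normal calculation that ends our proof of Theorem 3 is of the same kind as those in the membership inference papers. The main work is to justify it uniformly over all distributions, including those for which $W$ has no normal approximation. A restriction such as (1) is needed for this. If $h$ takes rationally independent values on the atoms of a discrete distribution, then a single real sum identifies the whole sample.

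Two standard facts will be used. Let $\mathbb P_n$ be the empirical distribution of independent $z_i$, and let $G_n=\sqrt n(\mathbb P_n-\bar P)$. For a VC class $\mathcal C$ there are a constant $C$ and a nondecreasing function $\omega$ with $\omega(0+)=0$, both depending only on the VC dimension, such that

$$E\sup_{B\in\mathcal C}G_n(B)^2\le C,\tag{7}$$

$$E\sup\{|G_n(B)-G_n(B')|:B,B'\in\mathcal C,\ \bar P(B\triangle B')\le t\}\le\omega(t+n^{-1/2}).\tag{8}$$

These follow from symmetrization and the entropy bound, and do not require identical distributions. See Pollard (1990) and van der Vaart and Wellner (1996, Section 2.14).

## 2. An Upper Bound for the Undercoverage

Two technical theorems are needed for Theorem 3. They produce a scale that is small enough for $W$ to be blurred without changing the sign of a polynomial, yet large compared with most of the summands.

Let $v_1,\dots,v_K\in\mathbb R^d$ be such that any $d$ of them are linearly independent. Remove $d$ of them with the largest absolute determinant, call these the first basis, and repeat with the remaining vectors. Let $\mathcal K_\ell$ be the convex hull of the $\pm v_k$ that remain after $\ell$ rounds. By Cramer's rule, every point of $\mathcal K_\ell$ has coordinates in $[-1,1]$ with respect to each of the first $\ell$ bases.

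The next proof uses the antichain argument of Erdős (1945). Reducing the degree, and comparing a polynomial with its derivatives, are familiar ideas from Costello, Tao, and Vu (2006) and Kane (2014).

**Theorem 1.** Given $d$, $r$, $R>0$, and $\eta>0$, there is an $\ell=\ell(d,r,R,\eta)$ with the following property. Let $v_1,\dots,v_K$ be as above with $K>\ell d$, and let $T=\sum_k\epsilon_kv_k$, where the $\epsilon_k$ are independent fair signs. Then for each polynomial $q$ of degree at most $r$, with probability at least $1-\eta$,

$$|q(T+u)-q(T)|\le|q(T)|/2\quad\text{for all }u\in R\mathcal K_\ell.\tag{9}$$

**Proof.** Use induction on $r$. The case $r=0$ is trivial. Choose an integer $M$ with $(6Rd+1)M^{-1/2}\le\eta/2$, and set

$$R'=R+2Md,\qquad\ell_0=\ell\big(d,r-1,R',\eta/(2Md)\big),\qquad\ell=\ell_0+M.$$

Let $H$ index the $Md$ vectors in bases $\ell_0+1,\dots,\ell$. Write $\partial_kq$ for the derivative of $q$ along $v_k$. Call a sign vector *good* if (9) holds with $\partial_kq$ and $R'\mathcal K_{\ell_0}$ in place of $q$ and $R\mathcal K_\ell$, for every $k\in H$. By induction, the sign vector is good with probability at least $1-\eta/2$.

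Fix the signs outside $H$, and suppose that some choice of the signs in $H$ is good. It suffices to show that (9) then fails with conditional probability at most $\eta/2$. Let $T_0$ be the sum for one good choice, and let $\mu_k=\partial_kq(T_0)$. On the convex set $\mathcal Q=T_0+R'\mathcal K_{\ell_0}$, each $\partial_kq$ with $k\in H$ lies between $\mu_k/2$ and $3\mu_k/2$. Also $\mathcal Q$ contains $T+R\mathcal K_\ell$ for every choice of the signs in $H$.

From each of the $M$ bases select an index with the largest $|\mu_k|$, and let $\mu$ be the smallest of these $M$ maxima. Expanding $u\in R\mathcal K_\ell$ in the basis that attains $\mu$ gives

$$|q(T+u)-q(T)|\le3Rd\mu/2.$$

So (9) can fail only if $\mu>0$ and $|q(T)|<3Rd\mu$.

Now fix all signs except the $M$ selected ones. Changing a selected $\epsilon_k$ from $-\operatorname{sign}\mu_k$ to $\operatorname{sign}\mu_k$ raises $q(T)$ by at least $\mu$. Hence the sign vectors that put $q(T)$ in a given half-open interval of length $\mu$ form an antichain. By Sperner's theorem they have probability at most $M^{-1/2}$. At most $6Rd+1$ such intervals are needed to cover $(-3Rd\mu,3Rd\mu)$. □

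**Theorem 2.** Given $d$, $r$, and $0<\eta<1$, there are constants $K$ and $\Lambda$ with the following property. Let $W=v_1+\dots+v_n$, where $n\ge K$ and the $v_i$ are independent random vectors with densities on $\mathbb R^d$. Then there are a nonrandom norm $\|u\|=\max_{j\le d}|a_j^Tu|$, points $b_i$, and a set $\mathcal I$ of at most $\eta n$ indices such that

a) $\sum_{i\notin\mathcal I}E\min(\|v_i-b_i\|^2,1)\le\Lambda$, and

b) each polynomial of degree at most $r$ has constant sign on $\{W+u:\|u\|\le1\}$ with probability at least $1-\eta$.

**Proof.** Let $\rho=\eta/(8d)$ and $\ell=\ell(d,r,d,\eta/2)$. The integer $K>2\ell d/\rho$ will be chosen in the proof of b). Divide the indices into $K$ nonempty blocks of size at most $2n/K$. Let the $v_i'$ be independent copies of the $v_i$, and let $V_k$ be the sum of $(v_i-v_i')/2$ over block $k$. Put

$$\chi(a)=\frac1K\sum_{k=1}^KP(|a^TV_k|>1)\quad\text{and}\quad\mathcal D=\{a:\chi(a)\le\rho\}.$$

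Since the $V_k$ have densities, $\mathcal D$ is a compact neighborhood of 0. Define the norm using $a_1,\dots,a_d\in\mathcal D$ with the largest absolute determinant. Cramer's rule gives

$$|a^Tu|\le d\|u\|\quad\text{for all }a\in\mathcal D.\tag{10}$$

a) The average over $k$ of $P(\|V_k\|>1)$ is at most $d\rho$. Let $\mathcal I$ be the union of the blocks for which this probability exceeds $1/4$. There are at most $4d\rho K$ such blocks, so $|\mathcal I|\le\eta n$. For any other block and $0\le t\le1$,

$$\prod_{i\text{ in block }k}E\cos\frac{t\,a_j^T(v_i-v_i')}2=E\cos(t\,a_j^TV_k)\ge\frac34\cos1-\frac14>\frac17.$$

Each factor is in $[0,1]$, so the sum over the block of one minus the factor is at most $\log7$. Integrate over $t$, use $1-(\sin x)/x\ge\min(x^2,1)/7$, and sum over $j$ and the blocks. This gives

$$\sum_{i\notin\mathcal I}E\min(\|v_i-v_i'\|^2,1)\le28dK\log7=\Lambda.$$

By Fubini's theorem, each $v_i'$ can be replaced by a constant $b_i$ without increasing its term.

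b) Exchanging each block with its copy at random shows that $W$ has the distribution of $W^*=\frac12\sum_i(v_i+v_i')+\sum_k\epsilon_kV_k$. Apply Theorem 1 to the $V_k$, conditionally on all of the $v_i$ and $v_i'$. With probability at least $1-\eta/2$, the polynomial has constant sign on $W^*+d\mathcal K_\ell$.

Slabs form a VC class. By (7), $K$ can be chosen, depending only on $d$, $r$, and $\eta$, so that with probability at least $1-\eta/2$,

$$\sup_a\left|K^{-1}\#\{k:|a^TV_k|>1\}-\chi(a)\right|\le\rho/2.$$

On this event, every $a$ in the polar set of $\mathcal K_\ell$ has $\chi(a)\le\ell d/K+\rho/2\le\rho$, and so satisfies (10). By the bipolar theorem, $d\mathcal K_\ell$ then contains the unit ball of the norm. □

**Theorem 3.** Fix $d$, $r$, and $L$. Then

$$\limsup_{n\to\infty}\sqrt n\,\sup\Delta_n\le\kappa_d\sqrt{\delta d}\le\kappa\sqrt{\delta d},$$

where the supremum is over all $P_1,\dots,P_n$ and all $h$ and $s$ of the form (1).

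**Proof.** We may assume that $v_i=h(z_i)$ has a density. Indeed, append an independent $N_d(0,I)$ vector to each case and add $\varepsilon$ times this vector to $h$. For fixed cases, the condition $s(W,z_f)>s_{(c)}$ is open in $W$. By Fatou's lemma, the original undercoverage is at most the lower limit of the new one as $\varepsilon\to0$.

Also append to each case an independent uniform $(0,1)$ variable $\tau$ to break ties. For each $w$, order the sample space lexicographically by $(s(w,z),\tau)$. The upper sets

$$\{s(w,z)>t\}\cup\{s(w,z)=t,\ \tau>t'\},$$

as $w$, $t$, and $t'$ vary, form a class $\mathcal C$ whose VC dimension is bounded in terms of $L$. Let $O_n\in\mathcal C$ be the set of points above the $c$th training case in the order for $W$. It contains the complement of $\mathcal A_n$, and $\mathbb P_n(O_n)=1-c/n$. Hence

$$\sqrt n\,\Delta_n\le-E\,G_n(O_n).\tag{11}$$

Fix $0<\eta<1$. Each $o(1)$ below is uniform in the distributions and in $h$ and $s$.

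*Step 1: reduction to finitely many sets.* For each $w$, let $B(w)$ be an upper set for $w$ with $\bar P(B(w))=\delta$. Apply (7) to an auxiliary sample from $\bar P$. This gives $N=N(\eta,L)$ fixed points, with distinct values of $\tau$, whose empirical distribution $Q$ is within $\eta$ of $\bar P$ on all members of $\mathcal C$ and their pairwise symmetric differences. Let $J(w)$ list the signs of the differences between the scores of these points. These differences are fewer than $N^2$ polynomials in $w$, each of degree at most $r$.

If $J(w)=J(w')$, then the two orders agree on the $N$ points. So $B(w)$ and $B(w')$ meet these points in nested sets, each with $Q$ measure within $\eta$ of $\delta$. Thus $\bar P(B(w)\triangle B(w'))\le3\eta$. For each value $j$ of $J$, choose one set $B_j=B(w)$ with $J(w)=j$.

The sets $O_n$ and $B(W)$ are also nested, and $\bar P(O_n)\to\delta$ in probability by (7). Therefore (7) and (8) give

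$$E|G_n(O_n)-G_n(B_{J(W)})|\le\omega(5\eta)+o(1).\tag{12}$$

*Step 2: smoothing.* Apply Theorem 2 with $\eta/N^2$ in place of $\eta$, and change coordinates so that its norm is the maximum norm. Let $F_j(w)$ be the fraction of the volume of $\{w+u:\|u\|\le1\}$ on which $J=j$. The $F_j$ are nonnegative, sum to 1, and have Lipschitz constant at most $d$. With probability at least $1-\eta$, $F_j(W)=\mathbf 1(J(W)=j)$ for all $j$. By (7) and the Cauchy–Schwarz inequality,

$$E\Big|G_n(B_{J(W)})-\sum_jF_j(W)G_n(B_j)\Big|\le2\sqrt{C\eta}.\tag{13}$$

*Step 3: conditioning on the large summands.* For $i\notin\mathcal I$, let $\pi_i=P(\|v_i-b_i\|>n^{-1/8})$. By Theorem 2a), $\sum\pi_i\le\Lambda n^{1/4}$. Add the indices with $\pi_i>1/2$ to $\mathcal I$. Then $|\mathcal I|\le2\eta n$ for large $n$.

Let $H$ consist of $\mathcal I$ and the other indices with $\|v_i-b_i\|>n^{-1/8}$. Given $H$ and the cases in $H$, the remaining cases are independent. Their distributions $P_i^0$ are the $P_i$ conditioned on $\|v_i-b_i\|\le n^{-1/8}$. With $E^0$ denoting the conditional expectation, put

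$$Y=\sum_{i\notin H}(v_i-E^0v_i)\quad\text{and}\quad G_j^0=n^{-1/2}\sum_{i\notin H}[\mathbf 1_{B_j}(z_i)-P_i^0(B_j)].$$

Then $W=A+Y$, where $A$ is fixed by the conditioning. Applying (7) to the cases in $\mathcal I$, and using $|P_i^0(B)-P_i(B)|\le\pi_i$ for the others, gives

$$E\max_j|G_n(B_j)-G_j^0|\le\sqrt{2C\eta}+2n^{-1/2}\sum\pi_i=\sqrt{2C\eta}+o(1).\tag{14}$$

Conditionally, $(Y,(G_j^0)_j)$ is a sum of independent centered vectors of bounded dimension, whose coordinates are at most $2n^{-1/8}$ in absolute value. Each coordinate of $Y$ has variance at most $2\Lambda$, and each $G_j^0$ has variance at most 1. Apply Lindeberg's theorem along subsequences on which the covariance matrices converge. Since the second moments also converge, the vector can be coupled with a centered normal vector $(Y^*,(G_j^*)_j)$, having the same covariance matrix, so that the mean squared difference is $o(1)$ uniformly in the conditioning. The $F_j$ are bounded and Lipschitz, so

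$$E^0\sum_jF_j(A+Y)G_j^0=E^0\sum_jF_j(A+Y^*)G_j^*+o(1).\tag{15}$$

*Step 4: the normal calculation.* If $H$ contains every index, the expectations in (15) are 0. Otherwise the covariance matrix $\Gamma$ of $Y$ is nonsingular. Write $Y^*=\Gamma^{1/2}Z$ with $Z\sim N_d(0,I)$, and let $\psi_i(z)=\Gamma^{-1/2}(h(z)-E^0v_i)$. Then

$$\sum_{i\notin H}\int|\psi_i|^2\,dP_i^0=d\quad\text{and}\quad E^0(G_j^*\mid Z)=n^{-1/2}\sum_{i\notin H}\int_{B_j}Z^T\psi_i\,dP_i^0.$$

Let $\beta(Z,z)=\sum_jF_j(A+\Gamma^{1/2}Z)\mathbf 1_{B_j}(z)$. Then $0\le\beta\le1$. Since every $B_j$ has $\bar P$ measure $\delta$, for every $Z$ we have

$$\frac1n\sum_{i\notin H}\int\beta(Z,z)\,dP_i^0(z)\le\delta+\Lambda n^{-3/4}.$$

Condition on $|Z|$, apply (6) for each $i$ and $z$, and then apply the Cauchy–Schwarz inequality over $(i,z)$. This yields

$$\begin{aligned}-E^0\sum_jF_j(A+Y^*)G_j^*&=n^{-1/2}\sum_{i\notin H}\int E^0[-Z^T\psi_i(z)\,\beta(Z,z)]\,dP_i^0(z)\\&\le\lambda_dE|Z|\,\sqrt d\,\sqrt{\delta+\Lambda n^{-3/4}}.\end{aligned}$$

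Together with (11)–(15), this bounds the upper limit in the theorem by $\kappa_d\sqrt{\delta d}+\omega(5\eta)+4\sqrt{C\eta}$. Let $\eta\to0$. □

## 3. Least Favorable Distributions for Multivariate Regression

This section shows that Theorem 3 is sharp for the regions in Examples 1–3. Fix $m$, $p$, and $\theta$ with $\delta<\theta\le1$. Let $P$ be the distribution of $\zeta=(b,e,u,\xi)$, whose components are independent:

- $b$ is Bernoulli$(\theta)$.
- $e$ is uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$.
- $u$ is uniform on the sphere of radius $\sqrt{p-1}$ in $\mathbb R^{p-1}$, and is omitted if $p=1$.
- $\xi$ is uniform on the unit ball in $\mathbb R^m$.

Call $\{b=1\}$ the *shell*. Generate the cases from iid copies of $\zeta$ by

$$y=be+\xi/n\quad\text{and}\quad x=(1,bu^T)^T.\tag{16}$$

We will also use the variant with $x=(1,u^T)^T$, in which the errors are independent of the predictors. In either case, given the design, the responses are independent with densities and mean 0. The design has full rank except with exponentially small probability, which can be ignored. The undercoverage averaged over this random design is then a lower bound for the supremum over fixed designs.

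Regard the traceless symmetric matrices as a Euclidean space under the trace inner product, and define

$$\psi_0=\frac{be}{\sqrt\theta},\qquad\psi_1=\frac{b\,u\otimes e}{\sqrt\theta},\qquad\psi_2=b\sqrt{\frac{m+2}{2m\theta}}\,(ee^T-I).$$

Their dimensions are $d_0=m$, $d_1=m(p-1)$, and $d_2=(m-1)(m+2)/2$. These sum to $d-1$, where $d$ is given by (4). For traceless symmetric $A$, $E(e^TAe)^2=2m\operatorname{tr}(A^2)/(m+2)$. It follows that $\psi=(\psi_0,\psi_1,\psi_2)$ has identity covariance matrix. Also $E(\psi\mid x)=0$, and $|\psi|^2=(d-1)/\theta$ on the shell.

In this section, $Z\sim N_{d-1}(0,I)$ and $Z_n=n^{-1/2}\sum_i\psi(\zeta_i)$. Write

$$X(Z,\zeta)=Z^T\psi(\zeta)=X_0+X_1+X_2,$$

where $X_k$ is the contribution of $\psi_k$. The $X_k$ are orthogonal, and $E\int X_k^2\,dP=d_k$.

**Theorem 4.** For either version of (16), consider region (3), or the ball of Example 1 with $p=1$. Let $S$ be a fixed linear combination of $X_0$, $X_1$, and $X_2$. Suppose that some increasing affine function of the score, with coefficients that may depend on the data, equals $-S(Z_n,\zeta)+o_P(1)$ uniformly on the shell. Suppose also that for almost every $Z$, some set $B(Z)=\{b=1,\ S(Z,\zeta)<t\}$ has probability $\delta$. Then the undercoverage, averaged over the design, satisfies

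$$\sqrt n\,\Delta_n\to-E\int_{B(Z)}X\,dP.\tag{17}$$

**Proof.** The responses have densities, so equality holds in (11) given the design. Let $\zeta_i'$ be a conditionally independent copy of $\zeta_i$ given $x_i$. Let $G_n$ and $G_n'$ now be the empirical processes of the $\zeta_i$ and the $\zeta_i'$, both centered at $P$. Averaging over the design gives $\sqrt n\,\Delta_n=E(G_n'-G_n)(O_n)$.

The sets $O_n$ and $B(Z)$ belong to one VC class: the upper sets, with ties broken, of polynomials in $\zeta$ of degree at most 4. By Donsker's theorem, $(G_n,G_n',Z_n)$ converges in distribution to a jointly normal $(G,G',Z)$, where $G$ and $G'$ are uniformly continuous in the metric $P(B\triangle B')$.

With probability tending to 1, every point off the shell has a smaller score than every point on it. Also $P(O_n)\to\delta<\theta$ in probability. Now suppose that $S_n\to S(Z,\cdot)$ uniformly on the shell, and that $B_n$ is a lower set for $S_n$ in the shell with $P(B_n)\to\delta$. For each $\varepsilon>0$ and large $n$, the set $B_n$ either contains $\{b=1,S<t-\varepsilon\}$ or is contained in $B(Z)$. Hence $P(B_n\triangle B(Z))\to0$. By almost sure representation, $(G_n'-G_n)(O_n)$ therefore converges in distribution to $(G'-G)(B(Z))$. The expectations converge by (7).

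Since $E(\psi\mid x)=0$, the process $G'$ is independent of $Z$. So is the process $B\mapsto G(B)-\int_BZ^T\psi\,dP$. Both have mean 0, and (17) follows. □

**Theorem 5.** For the ball of Example 1 with iid data, any $m\ge1$, and $\delta\le\alpha_m$,

$$\lim_{n\to\infty}\sqrt n\,\sup\Delta_n=\kappa_m\sqrt{\delta m},$$

where the supremum is over all distributions on $\mathbb R^m$.

**Proof.** Theorem 3 gives the upper bound. For the lower bound, take $p=1$ and $\theta=\delta/\alpha_m$. On the shell,

$$\sqrt n\,(|y-\bar y|^2-m)=-2\theta X_0(Z_n,\zeta)+o_P(1).$$

So Theorem 4 applies with $S=X_0$. Let $Z^{(0)}$ consist of the first $m$ coordinates of $Z$. Then $B(Z)$ is the cap opposite to $Z^{(0)}$ that contains the fraction $\alpha_m$ of the shell. The other coordinates of $Z$ are independent of this cap and contribute 0 to (17). The limit is thus

$$\theta\sqrt{m/\theta}\;E|Z^{(0)}|\;\lambda_m\sqrt{\alpha_m}=\kappa_m\sqrt{\delta m}.\qquad\square$$

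For $m=1$, Examples 1 and 3 give the same interval. For $\delta\le1/2$ its maximum undercoverage is asymptotically $\sqrt{\delta/(\pi n)}\approx0.56\sqrt{\delta/n}$, about half of Frey's value for the shortest interval.

**Theorem 6.** Let $\Delta_n^*$ be the supremum of the undercoverage of (3) over all full rank $n\times p$ designs and all independent responses with densities on $\mathbb R^m$. Let $d=mp+m(m+1)/2$.

a) $\limsup_n\sqrt n\,\Delta_n^*\le\kappa\sqrt{\delta d}$.

b) If $\delta\le\alpha$ and $d\ge4$, then $\liminf_n\sqrt n\,\Delta_n^*\ge(1-\varepsilon_d)\,\kappa\sqrt{\delta d}$, where $\varepsilon_d$ depends only on $d$ and $\delta$ and tends to 0 as $d\to\infty$. This bound holds within models that contain a constant and have the correct mean function. For $p=1$ it holds with iid data.

c) If $\delta\le\alpha$, and $d\to\infty$ with either $p/m\to0$ or $p/m\to\infty$, then the lower bound $(1-o(1))\kappa\sqrt{\delta d}$ holds within correct linear models with iid errors.

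**Proof.** a) This follows from Theorem 3 and Example 2.

b) Use (16) with $\theta=\delta/\alpha$. Let $\Gamma_n=n^{-1/2}\sum_i(b_ie_ie_i^T-\theta I)$. Then $\hat\Sigma=\theta I+n^{-1/2}\Gamma_n+O_P(n^{-1})$. Since $Exx^T=\operatorname{diag}(1,\theta I)$, uniformly on the shell

$$\sqrt n\,e^T\hat B^Tx=\theta X_0+X_1+o_P(1)\quad\text{and}\quad e^T\Gamma_ne=\operatorname{tr}\Gamma_n+\frac{2m\theta}{m+2}X_2,$$

where the $X_k$ are evaluated at $Z_n$. Expanding (3) gives

$$\sqrt n\,(\theta D^2-m)+\theta^{-1}\operatorname{tr}\Gamma_n=-2S+o_P(1),\quad\text{where}\quad S=\theta X_0+X_1+\frac m{m+2}X_2.$$

For almost every $Z$, the function $S$ is a nonconstant polynomial on the sphere of $e$ if $m\ge2$, and on the sphere of $u$ if $m=1$ and $p\ge3$. So it has a continuous distribution on the shell, and Theorem 4 applies.

Among subsets of the shell with probability $\delta$, the set $B(Z)$ minimizes the integral of $S$. Hence for any other such set $B^*(Z)$,

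$$-E\int_{B(Z)}X\,dP\ge-E\int_{B^*(Z)}X\,dP-2\Big(E\int(X-S)^2\,dP\Big)^{1/2}.\tag{18}$$

Here $E\int(X-S)^2\,dP=(1-\theta)^2d_0+4d_2/(m+2)^2\le m+2$.

Let $\nu$ be $P$ conditioned on the shell, and let $\tilde X=X\sqrt{\theta/(d-1)}$. At each point of the shell, $\tilde X$ is standard normal. At two independent points from $\nu$, its correlation $\varrho$ satisfies $E\varrho^2=1/(d-1)$. Indicators of half lines, applied to two standard normal variables with correlation $\varrho$, have covariance at most $|\varrho|$. So $\hat\alpha=\nu(\tilde X<-t_0)$ has mean $\alpha$ and variance at most $(d-1)^{-1/2}$.

Let $B^*(Z)$ be the lower set for $\tilde X$ with $\nu$ measure $\alpha$. It differs from $\{\tilde X<-t_0\}$ by a set of $\nu$ measure $|\hat\alpha-\alpha|$. By the Cauchy–Schwarz inequality,

$$-E\int_{B^*(Z)}\tilde X\,d\nu\ge\varphi(t_0)-(E|\hat\alpha-\alpha|)^{1/2}\ge\varphi(t_0)-(d-1)^{-1/8}.$$

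The limit in (17) is therefore at least

$$\sqrt{\theta(d-1)}\,\big[\varphi(t_0)-(d-1)^{-1/8}\big]-2\sqrt{m+2}.$$

The result follows because $\sqrt\theta\,\varphi(t_0)=\kappa\sqrt\delta$ and $m\le\sqrt{2d}$.

c) Use $x=(1,u^T)^T$. The same expansion gives $S=\theta(X_0+X_1)+mX_2/(m+2)$. If $p/m\to0$, then $E\int(X-S)^2\,dP\le mp+2=o(d)$. If $p/m\to\infty$, use $S/\theta$ in (18), which defines the same set $B(Z)$. Then $E\int(X-S/\theta)^2\,dP\le d_2/\theta^2=o(d)$. The rest of the proof of b) is unchanged. □

## 4. Two Applications

The first application is a choice of $c$ that parallels Frey's. For fixed $d$, $r$, and $L$, Theorem 3 shows that

$$c=\left\lceil n\left(1-\delta+\kappa\sqrt{\delta d/n}\right)\right\rceil\tag{19}$$

gives coverage at least $1-\delta-o(n^{-1/2})$, uniformly over all distributions. In Example 3 the added term is about $0.45\sqrt{m(m+3)\delta/n}$. If $\delta\le\alpha$, Theorem 6 shows that no smaller constant gives this guarantee for (3) in all dimensions. It also shows that for large $d$, a correction of order $m/n$ leaves a maximum undercoverage of order $n^{-1/2}$.

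The second application concerns sample size. In Example 3, Theorem 6 points to $m^2/n$ as the quantity that must be small. The next result confirms this when $m$ and $n$ grow together. Part a) is the usual VC bound, included for comparison.

**Theorem 7.** Consider the region of Example 3 with $m\to\infty$ and $m/n\to0$.

a) If $m^2/n\to0$, then $\limsup_n\sup\Delta_n\le0$.

b) If $m^2/n\to\gamma\in(0,\infty]$ and the data are uniform on a sphere, then the coverage converges to $\Phi\big(\Phi^{-1}(1-\delta)-\sqrt{\gamma/2}\,\big)$.

**Proof.** a) Hyperellipsoids have VC dimension $O(m^2)$, so $\Delta_n\le C'm/\sqrt n$ for an absolute constant $C'$. See Vershynin (2018, Theorem 8.3.23).

b) Take the sphere of radius $\sqrt m$ about 0. Let $w_i=(1,y_i^T)^T$, $M=\sum_{i=1}^nw_iw_i^T$, and $\sigma=m/\sqrt n$. The matrix $M$ is almost surely nonsingular, and $nw^TM^{-1}w=1+D^2$. Put $H=M/n-I$. Its operator norm is $O_P(\sqrt{m/n})$, since the $w_i$ are isotropic and uniformly subgaussian (Vershynin 2018, Theorem 4.6.1). Its Frobenius norm satisfies $E\|H\|_F^2=m(m+1)/n$. Hence $nM^{-1}=I-H+R$ with $\|R\|_F=o_P(\sigma)$.

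For a fixed symmetric $A$, the variable $w_f^TAw_f$ has mean $\operatorname{tr}A$ and variance at most $2\|A\|_F^2$. Applying this to $R$ gives

$$nw_f^TM^{-1}w_f=n\operatorname{tr}M^{-1}-\sigma T_f+o_P(\sigma),\tag{20}$$

where, for $i=f$ or $1\le i\le n$,

$$T_i=\frac1{n\sigma}\sum_{j\le n,\ j\ne i}[(w_i^Tw_j)^2-(m+1)].$$

For a training case, let $M_i=M-w_iw_i^T$ and $k_i=w_i^TM_i^{-1}w_i$. The same argument gives $nk_i=n\operatorname{tr}M_i^{-1}-\sigma T_i+o_P(\sigma)$. By the Sherman–Morrison formula, $w_i^TM^{-1}w_i=k_i-k_i^2/(1+k_i)$, and $n\operatorname{tr}(M_i^{-1}-M^{-1})=O_P(m/n)=o_P(\sigma)$. Since $k_i=(m/n)(1+o_P(1))$,

$$nw_i^TM^{-1}w_i=n\operatorname{tr}M^{-1}-\sigma T_i-\sigma^2(1+o_P(1))+o_P(\sigma).\tag{21}$$

Now $y_1^Ty_2/m\to0$ in probability. Given $y_1$ and $y_2$, the pair $(w_1^Tw_3,w_2^Tw_3)/\sqrt m$ therefore tends to a pair of independent standard normal variables, with convergence of all moments. By Lyapunov's theorem, $T_1$ and $T_2$ tend to independent $N(0,2)$ variables, and $T_f$ tends to $N(0,2)$. So the empirical distribution of $T_1,\dots,T_n$ converges in probability to $N(0,2)$. By exchangeability, the normalized error terms in (21) are small for all but $o_P(n)$ indices.

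Subtract $n\operatorname{tr}M^{-1}$ from all scores and divide by $\sigma$. By (21), the $c$th training score converges in probability to $\sqrt2\,\Phi^{-1}(1-\delta)-\sqrt\gamma$. By (20), the future score tends to $N(0,2)$. □

For instance, the simulations of Olive (2015) used $n=3(m+p)^2$. With this sample size, $p=1$, and data on a sphere, the coverage of the nominal 90% region tends to about 81% as $m\to\infty$, even after a correction of order $m/n$.

## 5. Discussion

The leading term in Theorem 3 depends on the number of sums used to fit the region. It does not depend on the degree of the score, the VC dimension of the regions, or the tails of the data. The lower bounds come from distributions concentrated near a sphere and its center, so they do not conflict with the good simulated coverage that Olive (2015) reports for smooth distributions.

For exchangeable data, undercoverage can also be avoided by changing the region. Henderson, Mazoyer, and Gamboa (2024) use conformal prediction to obtain finite sample coverage from an explicit enlargement of the Mahalanobis radius. The present results measure the loss without such a change. They also apply to fixed designs with unequal error distributions, where the cases are not exchangeable.

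The sharp constants are proved with $n\to\infty$ first. No rate is given for the $o(n^{-1/2})$ term, so (19) is not a finite sample guarantee. Whether $\kappa$ remains the correct constant whenever $d\to\infty$ and $d/n\to0$ is not settled here. For regression with iid cases and a new random predictor vector, $\sum x_ix_i^T$ must be included in $W$, and Theorem 3 applies with $d=(m+p)(m+p+1)/2$. We have not shown that this number can be reduced to (4).
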